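\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\bl}{{\boldsymbol\lambda}}
\newcommand{\bet}{{\boldsymbol\eta}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\br}[1]{{[#1]}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\rank}{rank}

\begin{document}
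\title{Optimal operator determinants and lower bounds for polynomial rectangular multiparameter eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generic rectangular multiparameter eigenvalue problem of degree $d$ in $k$ parameters, with $(n+k-1)\times n$ matrices, has $N=d^k\binom{n+k-1}{k}$ eigenvalues. For $d=1$, operator determinants reduce it to commuting generalized eigenvalue problems of size $N$. For $d\ge2$, those of Hochstenbach, Ko\v sir, and Plestenjak are larger and singular. We ask for the smallest commuting reduction that is polynomial in the coefficients, has no redundant eigenvalues, and stays nonsingular for every problem with finitely many eigenvalues, those at infinity included. For all $d\ge2$ and $n\ge1$, its size is exactly $N$ for $k=2$, exactly $2N$ for $k=3$, and at least $2N$ for $k\ge4$. The two-parameter matrices are explicit. For $n=1$, such a reduction has size at least $\delta kN$, with an absolute constant $\delta>0$, if it is also homogeneous in each equation and generically diagonalizable. If problems with eigenvalues at infinity are excluded, size $N$ is attainable for all $k\ge3$ and $n\ge4$.

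\medskip\noindent{\bf Keywords:} Rectangular multiparameter eigenvalue problem, operator determinant, B\'ezoutian, lower bound, vector bundle
\end{abstract}

\section{Introduction}
In homogeneous coordinates $\bl=(\lambda_0,\dots,\lambda_k)$, a \emph{rectangular multiparameter eigenvalue problem} (RMEP) of degree $d$ reads
\begin{equation}\label{rmep}
M(\bl)\,\bx:=\Big(\sum_{|\omega|=d}\bl^\omega A_\omega\Big)\bx=\mathbf0,\qquad A_\omega\in\C^{m\times n},\quad m=n+k-1.
\end{equation}
Its spectrum $\sigma(M)$ consists of the points $\bl\in\PP^k$ with $\rank M(\bl)<n$. Eigenvalues with $\lambda_0=0$ are \emph{infinite}. We call $M$ \emph{zero-dimensional} if $\sigma(M)$ is a finite set. A generic problem has
\[
N=d^k\binom mk
\]
eigenvalues, none of them infinite \cite[Thm.~3]{HKP}.

For a generic linear RMEP, a compression of operator determinants yields generalized eigenvalue problems (GEPs)
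\begin{equation}\label{gep}
D_i\bz=\lambda_iD_0\bz,\qquad i=1,\dots,k\quad(\lambda_0=1),
\end{equation}
of size $N$ with a nonsingular $D_0$; see \cite{ALS} and \cite[Thm.~2]{HKP}. Hochstenbach, Ko\v sir, and Plestenjak \cite{HKP} extended the method to higher degrees, where it gives singular GEPs of larger size. For $k=d=2$, their Vandermonde compression has size $3n(n+1)$, whereas $N=2n(n+1)$. A staircase algorithm must then extract the regular part by numerical rank decisions. The block Macaulay method \cite{VDM} also needs rank decisions, on larger matrices. The homotopy method of \cite{PV} does not form the GEPs \eqref{gep}.

To ask whether a formula can do as well for $d\ge2$ as for $d=1$, we fix a definition. A \emph{system of operator determinants}, or briefly a \emph{system}, of size $s$ is a tuple of $s\times s$ matrices $D_0,\dots,D_k$ such that:
\begin{enumerate}
\item[a)] their entries are polynomials in the entries of the $A_\omega$;
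\item[b)] for generic $M$, the matrix $D_0$ is nonsingular, the matrices $D_0^{-1}D_i$ commute, and the set of their joint eigenvalues is $\sigma(M)$.
\end{enumerate}
The entries may have any degree and need no Kronecker structure. Eigenvalues may be repeated, but there are no redundant ones. Put $D(\bu)=\sum_iu_iD_i$. The system \emph{breaks down} at $M$ if $D(\bu)$ is singular there for all $\bu\in\C^{k+1}$. It is \emph{strong} if it breaks down at no zero-dimensional $M$. As for strong linearizations, this includes problems with infinite eigenvalues.

In this paper we find the minimal size of a strong system for two and three parameters, for all $d\ge2$ and $n\ge1$. Theorem~\ref{thm:two} gives an explicit strong system of size $N$ for $k=2$. Theorem~\ref{thm:lower} shows that for $k\ge3$ every system of size below $2N$ breaks down on a hypersurface. Theorem~\ref{thm:upper} attains $2N$ for $k=3$ and gives strong systems for every $k$. Infinite eigenvalues are essential to the lower bound: by Theorem~\ref{thm:affine}, for $n\ge4$ there are systems of size $N$ that can break down only on problems having such eigenvalues. Finally, Theorem~\ref{thm:growth} shows that, already for $n=1$, the ratio $s/N$ grows at least linearly in $k$ for strong systems that are homogeneous in each equation and generically diagonalizable.

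Several of the tools come from elimination theory. For $n=1$, the matrix $D(\bu)$ of Theorem~\ref{thm:two} is a B\'ezout--Sylvester matrix of Jouanolou \cite{Jou}; see D'Andrea and Dickenstein \cite{DD}. We extend it to rectangular matrix polynomials. Graf and Townsend \cite{GT} use a different tensor B\'ezoutian to reduce square multiparameter problems to one-parameter polynomial problems. The papers \cite{WZ,DD} determine when particular complexes give determinantal formulas for resultants. Eisenbud and Schreyer \cite{ES} obtain powers of resultants from vector bundles, including instanton bundles, and we borrow this idea. Kummer and Shamovich \cite{KS} show that admissible determinantal representations, which are linear in Pl\"ucker coordinates, come from Ulrich sheaves. Our lower bounds also pass from matrices to sheaves, but allow entries of arbitrary degree.

{\bf Outline.} Section~\ref{sec:ex} presents the quadratic two-parameter case, and Section~\ref{sec:strong} collects basic facts on strong systems. Sections~\ref{sec:two} and \ref{sec:three} treat $k=2$ and $k\ge3$. Growth with $k$ is the subject of Section~\ref{sec:growth}, and Section~\ref{sec:concl} contains conclusions.

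{\bf Notation.} Throughout, $k\ge2$ and $d\ge2$. The vector space of all problems \eqref{rmep} is $\cA$, and $R$ is its polynomial ring. We write $\bu\cdot\bl=\sum_iu_i\lambda_i$.

\section{From singular to nonsingular GEPs}\label{sec:ex}
Let $k=2$ and $\nu=\binom{n+1}2$. Let $\bx^{[2]}\in\C^\nu$ list the products $x_ix_j$ with $i\le j$. For $(n+1)\times n$ matrices $A,B$, define the $\nu\times\nu$ matrix $[A,B]$ by
\[
[A,B]\,\bx^{[2]}=A\bx\wedge B\bx .
\]
This is the compressed operator determinant $L(A\otimes B-B\otimes A)T$ of \cite{ALS,HKP}. It is bilinear and alternating.

\begin{example}\label{ex:quad}
For $(A+\lambda B+\mu C+\lambda^2E+\lambda\mu F+\mu^2G)\,\bx=\mathbf0$, take
\[
D_0=\begin{bmatrix}0&\br{E,C}&\br{B,G}+\br{F,C}&I\\0&\br{E,F}&\br{E,G}&0\\0&\br{E,G}&\br{F,G}&0\\I&0&0&0\end{bmatrix},
\]
{\small\[
D_1=\begin{bmatrix}\br{C,A}&\br{C,B}&\br{G,A}&0\\\br{F,A}&\br{F,B}&\br{F,C}&I\\\br{G,A}&\br{G,B}&\br{G,C}&0\\0&I&0&0\end{bmatrix},\quad
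D_2=\begin{bmatrix}\br{A,B}&\br{A,E}&\br{A,F}+\br{C,B}&0\\\br{A,E}&\br{B,E}&\br{C,E}&0\\0&0&0&I\\0&0&I&0\end{bmatrix}.
\]}
Given a solution $(\lambda,\mu,\bx)$, put $\by=\bx^{[2]}$ and let $\bz$ have the blocks
\[
\by,\quad\lambda\by,\quad\mu\by,\quad(\lambda\mu[E,G]+\mu^2[F,G])\,\by .
\]
Then $D_1\bz=\lambda D_0\bz$ and $D_2\bz=\mu D_0\bz$. The size is $2n(n+1)$, and Theorem~\ref{thm:two} shows that $D_0$ is nonsingular exactly when there is no infinite eigenvalue. In contrast to the Vandermonde compression, the last block of $\bz$ involves the coefficients.
\end{example}

\section{Strong systems}\label{sec:strong}
The components $f_1,\dots,f_m$ of $M(\bl)\bx$ are arbitrary sections of the very ample line bundle $\cO(d,1)$ on the $m$-dimensional variety $Y=\PP^k\times\PP^{n-1}$. Let
\[
X=\{(M,\bl,\bx)\in\cA\times Y:\ M(\bl)\bx=\mathbf0\}.
\]
This is a vector bundle over $Y$. Hence it is smooth and irreducible, and every line bundle on it is the pullback of some $\cO(a,b)$. The projection $\pi:X\to\cA$ is proper. Its generic fiber consists of $N$ reduced points with distinct $\bl$. Let $\cB_t$ be the closed set of all $M$ with $\dim\pi^{-1}(M)\ge t$.

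\begin{lemma}\label{lem:codim}
For $t\ge1$, the set $\cB_t$ has codimension at least $2t+1$. If $n=1$, its codimension is also at least $k+2$.
\end{lemma}
\begin{proof}
Embed $Y$ by $\cO(d,1)$ and let $V_j\subset Y$ be the zero set of $f_1,\dots,f_j$. If $\dim V_m\ge t$, then $\dim V_j=\dim V_{j-1}$ for at least $t$ indices $j$. For each of them, $f_j$ vanishes on one of the finitely many components $C$ of $V_{j-1}$ of maximal dimension. As $\dim C\ge t$, this imposes at least $t+1$ linear conditions on $f_j$ when $f_1,\dots,f_{j-1}$ are given. So the codimension is at least $t(t+1)$, which suffices for $t\ge2$.

For $t=1$ we get three conditions unless $C$ is a line. In that case $j=m$, so $C\subset V_m$. Since $d\ge2$, a line in $Y$ lies in some $\{\bl\}\times\PP^{n-1}$. Thus $\rank M(\bl)\le n-2$ for some $\bl$, which has codimension at least $2(k+1)-k\ge3$.

For $n=1$ we count by linear spans, as in \cite{Puk}. Suppose that $\sigma(M)$ contains an irreducible curve $C$ spanning $\Lambda\cong\PP^b$. Choose $\Lambda=C_0\supseteq\dots\supseteq C_k\supseteq C$, where $C_j$ is a component of $C_{j-1}\cap\{f_j=0\}$. For at least $k-b+1$ indices, $f_j$ vanishes on $C_{j-1}$. This imposes at least $db+1\ge2b+1$ conditions, because $\dim VW\ge\dim V+\dim W-1$ for nonzero finite-dimensional subspaces of a domain over $\C$. Letting $\Lambda$ vary, we obtain codimension at least
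\[
(k-b+1)(2b+1)-(b+1)(k-b)=b(k-b+2)+1\ge k+2.\qedhere
\]
\end{proof}

Put $U=\cA\setminus\cB_1$ and $X_U=\pi^{-1}(U)$. By the lemma, $X\setminus X_U$ has codimension at least two. On $X_U$ the rank of $M(\bl)$ is $n-1$, so Cramer's rule shows that $X_U\to U\times\PP^k$ is a closed embedding.

Let $\widetilde X\subset X\times\C^{k+1}$ be given by $\bu\cdot\bl=0$. It is a vector bundle over $X$. The projection $\widetilde\pi:\widetilde X\to\cA\times\C^{k+1}$ is birational onto an irreducible hypersurface $\Sigma$, whose irreducible equation we denote by $\Res(M,\bu)$. For generic $M$ it is, up to a scalar, the product of the $N$ linear forms $\bu\cdot\bl$ with $\bl\in\sigma(M)$.

\begin{lemma}\label{lem:det}
For every system there are an integer $r\ge1$ and a nonzero $\gamma\in R$ such that $s=rN$ and
\[
\det D(\bu)=\gamma(M)\,\Res(M,\bu)^r .
\]
The system is strong if and only if $\gamma$ is constant.
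\end{lemma}
\begin{proof}
By simultaneous triangularization, $\det D(\bu)$ and $\Res$ have the same zeros over a dense open subset of $\cA$. Hence $\Res$ is the only irreducible factor of $\det D(\bu)$ that involves $\bu$. Comparing degrees in $\bu$ gives $s=rN$.

The polynomial $\Res(M,\cdot)$ is nonzero exactly when $M$ is zero-dimensional. All other $M$ lie in $\cB_1$, which contains no hypersurface. This proves the last claim.
\end{proof}

Thus, for a strong system, $D(\bu)$ is nonsingular exactly when the hyperplane $\bu\cdot\bl=0$ misses $\sigma(M)$. In that case the matrices $D(\bu)^{-1}D_i$ commute by continuity, and their joint eigenvalues are precisely the points $\bl/(\bu\cdot\bl)$ with $\bl\in\sigma(M)$.

\section{Two-parameter problems}\label{sec:two}
Let $k=2$, and take a second triple of variables $\bet$. Define the divided differences
\begin{gather*}
M_0=\frac{M(\bl)-M(\eta_0,\lambda_1,\lambda_2)}{\lambda_0-\eta_0},\qquad
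M_1=\frac{M(\eta_0,\lambda_1,\lambda_2)-M(\eta_0,\eta_1,\lambda_2)}{\lambda_1-\eta_1},\\
M_2=\frac{M(\eta_0,\eta_1,\lambda_2)-M(\bet)}{\lambda_2-\eta_2},
\end{gather*}
and read their indices modulo 3. Let $\bv_t(\bl)$ list the monomials of degree $t$, and define $S_i$ by $S_i\bv_{d-1}(\bl)=\lambda_i\bv_{d-2}(\bl)$. The matrix polynomial $[M_{i+1},M_{i+2}]$ is homogeneous of degree $2d-2$ in $(\bl,\bet)$. Write its part of degree $d-1$ in $\bet$ as
\[
(\bv_{d-1}(\bet)^T\otimes I_\nu)\,H_i\,(\bv_{d-1}(\bl)\otimes I_\nu),
\]
and set
\begin{equation}\label{Dtwo}
D_i=\begin{bmatrix}H_i&S_i^T\otimes I_\nu\\S_i\otimes I_\nu&0\end{bmatrix},\qquad i=0,1,2.
\end{equation}
The size is $\big(\binom{d+1}2+\binom d2\big)\nu=N$, and the entries have degree at most two. For $d=2$ we recover Example~\ref{ex:quad}.

\begin{theorem}\label{thm:two}
For $k=2$ and all $d\ge2$, $n\ge1$, the matrices \eqref{Dtwo} form a strong system of size $N$.
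\end{theorem}
\begin{proof}
Fix an eigenpair $(\bl,\bx)$. Put $\mathbf m_i=M_i\bx$ and $\mathbf b_i=\mathbf m_{i+1}\wedge\mathbf m_{i+2}$; these are polynomial vectors in $\bet$. We compute modulo the monomials of degree $d$ in $\bet$. Then
\[
\textstyle\sum_i(\lambda_i-\eta_i)\,\mathbf m_i=-M(\bet)\bx\equiv\mathbf0.
\]
Taking wedge products with the $\mathbf m_l$ gives $(\lambda_j-\eta_j)\mathbf b_i\equiv(\lambda_i-\eta_i)\mathbf b_j$ for all $i,j$. Some $\lambda_j$ is nonzero, so $\lambda_j-\eta_j$ is a unit. Hence there is a polynomial vector $\mathbf g$ with $\mathbf b_i\equiv(\lambda_i-\eta_i)\mathbf g$ for all $i$. Let $\mathbf g_t$ stack its coefficients of degree $t$. The matrix $S_i^T$ represents multiplication by $\eta_i$, so comparing terms of degree $d-1$ yields
\[
D_i\begin{bmatrix}\bv_{d-1}(\bl)\otimes\bx^{[2]}\\\mathbf g_{d-2}\end{bmatrix}
=\lambda_i\begin{bmatrix}\mathbf g_{d-1}\\\bv_{d-2}(\bl)\otimes\bx^{[2]}\end{bmatrix}.
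\]
Thus every eigenvalue has a nonzero joint eigenvector.

Next take $M=\lambda_1^dB_1+\lambda_2^dB_2$ with $B_1=[I_n\ 0]^T$ and $B_2=[0\ I_n]^T$. The components of $B_1\bx\wedge B_2\bx$ are $x_ix_j-x_{i-1}x_{j+1}$ for $1\le i\le j\le n$, where $x_0=x_{n+1}=0$. They span all quadratic forms, by induction on $i$, so $[B_1,B_2]$ is nonsingular. The matrix $H_0$ represents
\[
[B_1,B_2]\sum_{a+b=d-1}\lambda_1^a\lambda_2^b\,\eta_1^b\eta_2^a ,
\]
and $S_0$ selects the monomials divisible by $\lambda_0$. Therefore $\det D_0=\pm\det[B_1,B_2]^d\ne0$. For generic $M$, the matrix $D_0$ is thus nonsingular, and we have joint eigenvectors for $N$ distinct joint eigenvalues. They form a basis, so \eqref{Dtwo} is a system.

It remains to show that $\gamma$ in Lemma~\ref{lem:det} is constant. Each nonzero term of $\det D(\bu)$ takes $N-2\binom d2\nu=d\nu$ entries from the upper left block. So the determinant has degree $2d\nu$ in $M$. To find the degree of $\Res$ in $M$, fix a generic $\bu$ and let $M$ run through a generic pencil. Since $\widetilde\pi$ is birational, this degree is the number of solutions of $n+1$ generic equations of multidegree $(1,d,1)$ on $\PP^1\times\PP^1\times\PP^{n-1}$. That number is $d\,n(n+1)=2d\nu$.
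\end{proof}

\noindent\rule{\textwidth}{0.4pt}\\
{\bf Algorithm 1: Eigenvalues of a polynomial two-parameter RMEP}\\
{\bf Input:} a zero-dimensional problem \eqref{rmep} with $k=2$\\
{\bf Output:} all eigenvalues, in homogeneous coordinates\\
\begin{tabular}{ll}
1:&Compute the matrices $[A_\omega,A_{\omega'}]$ and assemble \eqref{Dtwo}.\\
2:&Choose a random $\bu\in\C^3$; then $D(\bu)$ is nonsingular almost surely.\\
3:&Solve the joint GEPs $D_i\bz=\lambda_iD(\bu)\bz$, $i=0,1,2$.
\end{tabular}\\
\rule{\textwidth}{0.4pt}

\medskip
No staircase reduction is needed. For $d=2$ and $n=20$, the algorithm uses nonsingular pencils of size 840 in place of the singular pencils of size 1260 in \cite{HKP}.

\section{Problems with three or more parameters}\label{sec:three}
For a vector bundle $\cE$ of rank $r$ on $Y$, let $P(\cE)$ be the module of global sections of its pullback to $X$. It is a finitely generated torsion-free $R$-module of rank $rN$. Both the lower bound and the matching construction rest on the next criterion. Its sufficiency is the usual Koszul argument for resultant complexes \cite{WZ,ES}. The lower bound needs its necessity.

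\begin{lemma}\label{lem:free}
The module $P(\cE)$ is free if and only if
\begin{equation}\label{vanish}
H^i(Y,\cE(-jd,-j))=0\qquad\text{for }0\le j\le m\text{ and }i\ne j.
\end{equation}
\end{lemma}
\begin{proof}
The Koszul complex of $f_1,\dots,f_m$ resolves $\cO_X$ on $\cA\times Y$. It gives a spectral sequence
\[
E_1^{-j,i}=H^i(Y,\cE(-jd,-j))\otimes R^{\binom mj}\ \Longrightarrow\ H^{i-j}(X,\cE).
\]
Under \eqref{vanish} it degenerates. Then $P(\cE)$ has a filtration with free quotients and is free.

Conversely, let $P=P(\cE)$ be free. We first show that $H^i(X,\cE)=0$ for $i\ge1$. Put $\mathsf F=\mathbf R\Gamma(X,\cE)$ and consider the truncation triangle $P\to\mathsf F\to\mathsf G$, where $\mathsf G$ carries the higher cohomology. Write ${}^\vee$ for $\mathbf R\mathrm{Hom}_R(-,R)$. As $X$ and $\cA$ are smooth of equal dimension, Grothendieck duality gives $\mathsf F^\vee\cong\mathbf R\Gamma(X,\cE^*\otimes\omega_X)$. Since $P$ is free,
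\begin{equation}\label{dual}
H^l(\mathsf G^\vee)\cong H^l(X,\cE^*\otimes\omega_X)\qquad\text{for }l\ge2.
\end{equation}

Suppose that $\mathsf G\ne0$, and localize at a minimal prime $\mathfrak p$ of its support. Let $c$ be the height of $\mathfrak p$ and $t$ the dimension of the fiber of $\pi$ over $\mathfrak p$. After localization, every coherent sheaf on $X$ has zero cohomology above degree $t$. So $H^i(\mathsf G)_{\mathfrak p}\ne0$ for some $1\le i\le t$, and Lemma~\ref{lem:codim} gives $c\ge2t+1$. The cohomology of $\mathsf G_{\mathfrak p}$ has finite length over a regular local ring of dimension $c$. Hence
\[
H^{c-i}(\mathsf G^\vee)_{\mathfrak p}\cong\mathrm{Ext}^c(H^i(\mathsf G)_{\mathfrak p},R_{\mathfrak p})\ne0.
\]
This contradicts \eqref{dual}, because $c-i\ge t+1\ge2$.

Thus $\mathsf F\cong P$, and the derived fiber of $\mathsf F$ at $M=0$ is concentrated in degree zero. All Koszul differentials vanish at $M=0$. So this fiber contains $H^i(Y,\cE(-jd,-j))$ as a summand in degree $i-j$, and \eqref{vanish} follows.
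\end{proof}

\subsection{Lower bound}
\begin{theorem}\label{thm:lower}
Let $k\ge3$, $d\ge2$, and $n\ge1$. Every system of size less than $2N$ breaks down on a hypersurface in $\cA$. Every strong system has size at least $2N$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:det}, it suffices to rule out a strong system of size $N$. Suppose that one exists. The equations $\lambda_jD_i\bz=\lambda_iD_j\bz$ have a nonzero solution over the function field of $X$. After removing common divisors, its components $z_1,\dots,z_N$ are sections of a line bundle $\cO(a,b)$ on $X$ whose common zero set $Z$ has codimension at least two. The quotients $D_i\bz/\lambda_i$ glue to a vector $\bw$ of sections of $\cO(a-1,b)$.

We claim that $\bz$ and $\bw$ are bases of $P(\cO(a,b))$ and $P(\cO(a-1,b))$. Every point of $U'=U\setminus\pi(Z)$ has an affine neighborhood $\operatorname{Spec}R'\subset U'$ on which $D(\bu)$ is invertible for some fixed $\bu$. Its preimage in $X$ is affine, with coordinate ring generated over $R'$ by the functions $\lambda_i/(\bu\cdot\bl)$. We have
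\begin{equation}\label{action}
\frac{\lambda_i}{\bu\cdot\bl}\,\bz=D(\bu)^{-1}D_i\,\bz,\qquad\bw=\frac{D(\bu)\,\bz}{\bu\cdot\bl}.
\end{equation}
So the $R'$-span of the $z_l$ is a module over this coordinate ring. The $z_l$ have no common zero there, so this span contains all sections of $\cO(a,b)$. It has rank $N$ over $R'$, and hence $\bz$ is a basis. By \eqref{action}, $\bw$ is a basis of the sections of $\cO(a-1,b)$.

A global section therefore has unique coordinates in the respective basis, and these are regular on $U'$. They are polynomials, since $\cA\setminus U'$ has codimension at least two. This proves the claim.

By Lemma~\ref{lem:free}, both line bundles satisfy \eqref{vanish}. For $t=1,\dots,k-1$ put
\[
j_t=\begin{cases}t&\text{if }t\le b,\\t+n-1&\text{if }t>b.\end{cases}
\]
Then $H^{j_t-t}(\PP^{n-1},\cO(b-j_t))\ne0$. By the K\"unneth formula, $\cO_{\PP^k}(a-j_td)$ and $\cO_{\PP^k}(a-1-j_td)$ can have cohomology only in degree $t$. As $0<t<k$, they have none, so their degrees lie in $[-k,-1]$. In particular,
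\[
a-j_1d\le-1,\qquad a-1-j_{k-1}d\ge-k.
\]
Hence $(k-2)d\le(j_{k-1}-j_1)d\le k-2$, which is false for $k\ge3$ and $d\ge2$.
\end{proof}

The bound concerns systems as defined in the introduction. It does not cover singular pencils, redundant eigenvalues, or resultant matrices that are only affine in $\bu$. For instance, for $(k,d,n)=(3,2,1)$ we have $N=8$, and \cite{DD} gives a matrix of size 11 with determinant $\Res$, three of whose rows do not involve $\bu$.

\subsection{Construction from vector bundles}
\begin{theorem}\label{thm:upper}
Let $d\ge2$ and $n\ge1$. For $k=3$ there is a strong system of size $2N$. For every $k\ge2$ there is one of size $2^{-\lfloor k/2\rfloor}k!\,N$.
\end{theorem}
\begin{proof}
Suppose that $\cV$ is a vector bundle of rank $r$ on $\PP^k$ with
\begin{equation}\label{Vcond}
H^i(\cV(-jd-\epsilon))=0\qquad\text{for }0\le j\le k,\quad\epsilon\in\{0,1\},\quad i\ne j.
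\end{equation}
Put $\cE=\cV\boxtimes\cO(k)$. On $\PP^{n-1}$, the bundle $\cO(k-j)$ has only $H^0$ for $j\le k$ and no cohomology for $k<j\le m$. By Lemma~\ref{lem:free}, $P(\cE)$ and $P(\cE(-1,0))$ are free of rank $rN$. Choose bases $\bz$ and $\bw$, and define $D_i$ by $\lambda_i\bw=D_i\bz$.

At a generic $M$, each module specializes to the direct sum of the fibers of its bundle at the $N$ eigenpairs. So the $D_0^{-1}D_i$ are simultaneously diagonalizable with the required eigenvalues. If $M$ is zero-dimensional, choose a hyperplane $\bu\cdot\bl=0$ missing $\sigma(M)$. Multiplication by $\bu\cdot\bl$ is an isomorphism $\cE(-1,0)\to\cE$ on the preimage of a neighborhood of $M$, so $D(\bu)$ is invertible at $M$. We have thus obtained a strong system of size $rN$, and it remains to find $\cV$.

Let $k=3$. Hartshorne and Hirschowitz \cite[Thm.~0.1]{HH} proved that for each $c_2>0$ there is a rank two bundle on $\PP^3$ with Chern classes $0,c_2$, every twist of which has at most one nonzero cohomology group. Take $\rho=d+1$ if $3\mid d$, and $\rho=d$ otherwise. Put $c_2=(\rho^2-1)/3$, and let $\cW$ be the twist of such a bundle by $\cO(-2)$. Riemann--Roch and Serre duality give
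\[
\chi(\cW(\tau))=\tfrac13\tau(\tau^2-\rho^2),\qquad H^i(\cW(\tau))\cong H^{3-i}(\cW(-\tau))^*.
\]
So $\cW$ has no cohomology, and $\chi(\cW(1))<0$ forces $H^0(\cW(\tau))=0$ for $\tau\le1$. For $\tau\le0$, the Koszul sequence $0\to\cW(\tau-1)\to\cW(\tau)^4\to\cW(\tau+1)^6$ then embeds $H^1(\cW(\tau-1))$ in $H^1(\cW(\tau))^4$. Hence $H^0$ and $H^1$ vanish for $\tau\le0$. By duality, $H^2$ and $H^3$ vanish for $\tau\ge0$. The sign of $\chi$ now shows that the only possible group is $H^0$, $H^1$, $H^2$, $H^3$ for $\tau$ in
\[
[\rho,\infty),\qquad[0,\rho],\qquad[-\rho,0],\qquad(-\infty,-\rho],
\]
respectively. For $j=0,1,2,3$, the numbers $(1-j)d+2-\epsilon$ lie in these four intervals. So $\cV=\cW(d+2)$ satisfies \eqref{Vcond}.

For general $k$ we use the push-forward construction of \cite{ES2}. Take a product of $\lfloor k/2\rfloor$ planes, with a last factor $\PP^1$ if $k$ is odd. A generic projection of its Segre embedding is a finite flat map to $\PP^k$ of degree $2^{-\lfloor k/2\rfloor}k!$. Let $\cV$ be the direct image of the line bundle that has degree $(2l-1)d-1$ on the $l$th factor. After twisting by $-jd-\epsilon$, this factor has only $H^0$ if $j<2l-1$, and only $H^2$ if $j>2l-1$. If $j=2l-1$, a plane has no cohomology and the line has at most $H^1$. The K\"unneth formula gives \eqref{Vcond}.
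\end{proof}

\subsection{Problems without infinite eigenvalues}
We use two results on finitely generated projective modules. Let $B$ be a regular finitely generated $\C$-algebra. Every such module over a polynomial ring over $B$ is extended from $B$ \cite{Lin}. A stably free $B$-module of rank greater than $\dim B$ is free \cite{Bass}.

\begin{theorem}\label{thm:affine}
For $k\ge3$, $d\ge2$, and $n\ge4$, there is a system of size $N$ that satisfies condition {\rm b)} of the definition at every $M$ without infinite eigenvalues.
\end{theorem}
\begin{proof}
These problems form the set $\Delta\ne0$, where $\Delta=\Res(M,(1,0,\dots,0))$. They are zero-dimensional, and we may put $\lambda_0=1$. Let $P=P(\cO(0,k))[1/\Delta]$. Twist the Koszul complex of $f_1,\dots,f_m$ by $\cO(0,k)$ and take sections along $\PP^{n-1}$. Its terms have no higher cohomology, and those with index $j>k$ have no sections. This gives a free resolution of $P$ over $R[1/\Delta][\lambda_1,\dots,\lambda_k]$ of length $k$.

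Specializing at $M$ gives a complex of length $k$ over $\C[\lambda_1,\dots,\lambda_k]$ that is exact outside the finite set $\sigma(M)$. By the acyclicity lemma it has no higher homology. Thus $\mathrm{Tor}_1^R(P,\C)=0$ at every such $M$, and $P$ is projective over $R[1/\Delta]$. It is stably free, since $P(\cO(0,k))$ has a finite free resolution over $R$.

The polynomial $\Delta$ involves only the $A_\omega$ with $\omega_0=0$. So $R[1/\Delta]$ is a polynomial ring over a regular algebra $B$ of dimension $mn\binom{d+k-1}{k-1}$, and
\[
\frac N{\dim B}=d\prod_{i=1}^{k-1}\frac{di}{d+i}\cdot\frac{(n+1)\cdots(n+k-2)}{k!}\ge\frac43\cdot\frac{(k+1)(k+2)}{24}>1.
\]
By the two cited results, $P$ is free. In a basis, multiplication by $\lambda_1,\dots,\lambda_k$ gives commuting matrices $T_1,\dots,T_k$. At $M$, their joint spectrum is the support of $\mathrm{Sym}^k(\operatorname{coker}M(\bl)^T)$, which is $\sigma(M)$. Take $D_0=\Delta^tI$ and $D_i=\Delta^tT_i$ with $t$ large.
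\end{proof}

\section{Growth with the number of parameters}\label{sec:growth}
A method for all RMEPs must handle $n=1$, where $M$ is a column of $k$ forms $f_1,\dots,f_k$ and $N=d^k$. We restrict to this case. Call a system \emph{homogeneous} if there are $\mathbf p_a,\bq_b\in\Z^k$ such that the $(a,b)$ entry of each $D_i$ has multidegree $\mathbf p_a-\bq_b$ in the coefficients of $f_1,\dots,f_k$. Scaling an equation then only scales rows and columns of the $D_i$. Call a system \emph{diagonalizable} if the $D_0^{-1}D_i$ are diagonalizable for generic $M$. The systems of Theorem~\ref{thm:two} have both properties. So do those of Theorem~\ref{thm:upper} if the bases are chosen homogeneous.

\begin{theorem}\label{thm:growth}
There is an absolute constant $\delta>0$ such that, for $n=1$ and all $k,d\ge2$, every homogeneous diagonalizable strong system has size at least $\delta kN$.
\end{theorem}

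We will reduce this to an estimate for exponential sums. Let
\[
\theta(y)=\frac1d\sum_{a=0}^{d-1}\exp\Big(\frac{2a-d+1}{2d}\,y\Big),\qquad\zeta=1-e^{-y}.
\]
The frequencies of $\theta$ are symmetric, lie in $[-\frac12,\frac12]$, and have mean square at least $\frac1{16}$. Hence $|\log|\theta(y)||\le|y|^2$ and $|\theta'(y)|\le1$ for $|y|\le1$, while $0<\theta(\mathrm i/6)\le1-\frac1{1200}$. Consequently the mean of $\min(0,\log|\theta|)$ over $|y|=\frac16$ is at most $-\delta_0$, for an absolute constant $\delta_0>0$.

We also need Tur\'an's second main theorem \cite[Ch.~5]{Mon}. If $\beta_1,\dots,\beta_r\in\C$ have maximal modulus 1 and $g\ge0$ is an integer, then
\[
\max_{g<l\le g+r}\Big|\sum_i\beta_i^l\Big|\ge\Big(\frac r{8e(g+r)}\Big)^r.
\]

\begin{lemma}\label{lem:exp}
Let $1\le r_0\le r\le k/9$ and $S(y)=\sum_{i=1}^{r_0}e^{\beta_iy}$ with $\beta_i\in\C$. Expand $\theta^{k+1}S=\sum_{l\ge0}c_l\zeta^l$. If $|c_l|\le|c_r|$ for $r\le l\le k/2$, then $k=O(r)$, with an absolute implied constant.
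\end{lemma}
\begin{proof}
All implied constants below are absolute. Put
\[
B=\max(|\beta_1|,\dots,|\beta_{r_0}|,\sqrt{kr}),\qquad C=\max_{l\le r}|c_l|,\qquad\kappa=\sum_{l\le k/2}c_l\zeta^l,
\]
and $F=\theta^{-k-1}\kappa$. The Taylor series of $F$ and $S$ in $y$ agree up to order $k/2$. For $|y|\le\frac13$ we have $|\zeta|\le\frac12$, so $|\kappa|\le2C$.

On the circle $|\zeta|=r/(2B)$ we have $|y|\le r/B\le\sqrt{r/k}$, and so $|\theta^{k+1}S|\le e^{4r}$. Cauchy's estimate gives
\begin{equation}\label{Cbound}
C\le e^{4r}(2B/r)^r\le e^{6B}.
\end{equation}

We first bound $B$ from above. If $B>\sqrt{kr}$, pad the $\beta_i$ with zeros and apply Tur\'an's theorem with $g=3r$. Together with Cauchy's estimate for $F$ on $|y|=\sqrt{r/k}$, it gives an $l$ with $3r<l\le4r\le k/2$ and
\[
(32e)^{-r}B^l\le\Big|\sum_i\beta_i^l\Big|=|F^{(l)}(0)|\le l!\cdot2Ce^{2r}(k/r)^{l/2}.
\]
By \eqref{Cbound} and $l!\le(4r)^l$, we get $(B/r)^{l-r}\le e^{O(r)}(k/r)^{l/2}$. Since $l>3r$, it follows that $B=O(k^{3/4}r^{1/4})$. This also holds if $B=\sqrt{kr}$.

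For a bound from below, let $|y|=\frac16$. The Taylor terms of $F$ up to order $k/2$ contribute at most $re^{B/6}$. By Cauchy's estimate on $|y|=\frac13$, the others contribute at most $4Ce^{(k+1)/9}2^{-k/2}\le4C$. So both $|F|$ and $|\kappa|$ are at most $e^{O(B)}$, which means that
\[
\log|\kappa|\le O(B)+(k+1)\min(0,\log|\theta|).
\]
As $\log|\kappa|$ is subharmonic and $\kappa(0)=r_0\ge1$, averaging gives $\delta_0k\le O(B)$. The two bounds together yield $k=O(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Let the size be $s=rN$. We may assume that $r\le k/9$. The torus $\mathbb T=(\C^*)^k$ acts by scaling the $f_j$.

\emph{Step 1: a vector bundle.} On an affine open set $\operatorname{Spec}R'\subset U$ where $D(\bu)$ is invertible, use \eqref{action} to define an action of the $\lambda_i/(\bu\cdot\bl)$ on the free $R'$-module with basis $z_1,\dots,z_s$. These operators commute. The dehomogenized $f_j$ act as zero, since they do so for generic $M$ by diagonalizability. The actions for different $\bu$ are compatible. We obtain a coherent sheaf $\cF$ on $X_U$ such that $\pi_*\cF$ and $\pi_*\cF(-1)$ have bases $\bz$ and $\bw$ with $\lambda_i\bw=D_i\bz$. It is Cohen--Macaulay, and hence locally free of rank $r$. It is $\mathbb T$-equivariant if $z_b$ is given multidegree $\bq_b$. Extend it by direct image to a reflexive sheaf $\cF$ on $X$.

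We claim that $\cF$ is locally free on $X^\circ=X\setminus\pi^{-1}(\cB_2)$. Let $\widetilde\cF$ be its pullback to $\widetilde X$. Over $U\times\C^{k+1}$, the sheaf $\widetilde\pi_*\widetilde\cF$ is the cokernel of multiplication by $\bu\cdot\bl$, that is, of $D(\bu)^T$. This cokernel is Cohen--Macaulay on all of $\Sigma$, and $\widetilde\cF$ is reflexive. The omitted parts of $\widetilde X$ and $\Sigma$ have codimension at least two, so the identification extends over them. Therefore $\widetilde\cF$ is Cohen--Macaulay, and so locally free, over the open set where $\widetilde\pi$ is finite. If $\dim\sigma(M)\le1$, every eigenvalue lies on a hyperplane that meets $\sigma(M)$ in a finite set. The claim follows.

\emph{Step 2: its Chern roots.} We use equivariant Chow rings with complex coefficients \cite{EG}. Let $h$ be the hyperplane class, and let a generator of multidegree $\bq$ have first Chern class $\bq\cdot\bxi$. Both $X$ and its subvariety $X_j$, on which $f_j$ is the zero polynomial, are vector bundles over $\PP^k$. So both have the ring $\C[h,\bxi]/(h^{k+1})$.

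By Lemma~\ref{lem:codim}, the locus in $\cA$ where the fiber dimension exceeds the generic one by $t\ge1$ has codimension $c\ge\max(2t+1,k+1)$. The same holds in the space of $(k-1)$-tuples of forms, by that lemma applied on a hyperplane of $\PP^k$. The preimages of these loci in $X$ and $X_j$ have codimension $c-t>k/2$. Hence the rings of $X^\circ$ and $X^\circ\cap X_j$ both agree with $\C[h,\bxi]$ in degrees up to $k/2$.

Consider the homogeneous polynomial $p=\sum_ic_i^{\mathbb T}(\cF)\,\tau^{r-i}\in\C[\tau,h,\bxi]$. The $j$th factor of $\mathbb T$ acts trivially on $X^\circ\cap X_j$, so there $\cF$ splits into weight bundles. Thus $p$ is a product of factors, each of which depends on $\tau$ and $\xi_j$ only through $\tau+a\xi_j$ for some $a\in\Z$. Every irreducible factor of $p$ inherits this property, for every $j$. It is therefore a binary form in $h$ and $\tau+\ba\cdot\bxi$ for some $\ba\in\Z^k$, and so it is linear. The Chern roots of $\cF$ are thus
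\[
\alpha_ih+\ba_i\cdot\bxi,\qquad\alpha_i\in\C,\quad\ba_i\in\Z^k,\quad i=1,\dots,r.
\]

\emph{Step 3: positivity.} Apply the equivariant Riemann--Roch theorem \cite{EG} to $X_U\subset U\times\PP^k\to U$. The Koszul complex shows that $\cO_{X_U}$ has Chern character $\prod_j(1-e^{\xi_j-dh})$. Hence
\[
\sum_{b=1}^se^{\bq_b\cdot\bxi}=\int_{\PP^k}\sum_{i=1}^re^{\alpha_ih+\ba_i\cdot\bxi}\prod_{j=1}^k(1-e^{\xi_j-dh})\Big(\frac h{1-e^{-h}}\Big)^{k+1}.
\]
Since $\cB_1$ has codimension at least $k+2$, this is an identity of power series in $\bxi$ up to degree $k+1$. Let $\mathbf1_J$ be the indicator vector of $J\subset\{1,\dots,k\}$. Applying $\varphi(\partial/\partial\bxi)$ at $\bxi=0$ gives, for every polynomial $\varphi$ of degree at most $k+1$,
\begin{equation}\label{moments}
\sum_b\varphi(\bq_b)=\sum_i\sum_J(-1)^{|J|}\binom{\alpha_i-|J|d+k}k\,\varphi(\ba_i+\mathbf1_J).
\end{equation}

Shift all multidegrees so that the lexicographically smallest $\ba_i$ is zero, and let it occur for $i=1,\dots,r_0$. For each $i>r_0$, choose a coordinate $j(i)$ in which $\ba_i$ has a positive entry $t_i$. Let $I$ be the set of these coordinates, so $|I|<r$. Define
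\[
\psi(\bv)=\prod_{i>r_0}(v_{j(i)}-t_i)(v_{j(i)}-t_i-1)\prod_{j\in I}(v_j-1)(v_j-2).
\]
This polynomial is nonnegative on $\Z^k$ and has degree at most $4r\le k/2$. At $\ba_i+\mathbf1_J$ it equals $\psi(\mathbf0)>0$ if $i\le r_0$ and $J\cap I=\emptyset$, and it vanishes otherwise.

Take $\varphi=\psi\,v_j(v_j-1)$ with $j\notin I$. The right side of \eqref{moments} is zero. So whenever $\psi(\bq_b)>0$, all coordinates of $\bq_b$ outside $I$ are 0 or 1. Next take $\varphi=\psi\prod_{j\in K\setminus I}(1-v_j)$, where $K\supset I$ has $l\le k/2$ elements. The left side of \eqref{moments} is now nonnegative and does not increase when $K$ grows. The right side is $\psi(\mathbf0)\,d^kc_l$, where
\[
c_l=d^{-k}\operatorname*{res}_{h=0}\ \frac{(1-e^{-dh})^{k-l}}{(1-e^{-h})^{k+1}}\sum_{i\le r_0}e^{\alpha_ih}.
\]
Therefore $0\le c_l\le c_r$ for $r\le l\le k/2$.

Finally, substitute $h=y/d$ and then $\zeta=1-e^{-y}$ in the residue. This identifies $c_l$ with the coefficient of $\zeta^l$ in $\theta(y)^{k+1}\sum_{i\le r_0}e^{\beta_iy}$, where
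\[
\beta_i=\frac{\alpha_i}d+1-\frac{(k+1)(d-1)}{2d}.
\]
Lemma~\ref{lem:exp} gives $k=O(r)$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For two parameters, the singular pencils of \cite{HKP} can be replaced, for every degree and every zero-dimensional problem, by explicit nonsingular ones of optimal size. For three or more parameters no polynomial formula does this. Table~\ref{tab} collects the results.

\begin{table}[htb]
\centering
\caption{Minimal size $s$ of a system of operator determinants for $d\ge2$.}\label{tab}
{\small\begin{tabular}{llll}\hline
$k$&$n$&Requirement&Size\\\hline
$2$&any&strong&$s=N$\\
$3$&any&strong&$s=2N$\\
$\ge4$&any&strong&$2N\le s\le2^{-\lfloor k/2\rfloor}k!\,N$\\
$\ge2$&$1$&strong, homogeneous, diagonalizable&$s\ge\delta kN$\\
$\ge3$&$\ge4$&valid if no eigenvalue is infinite&$s=N$\\\hline
\end{tabular}}
\end{table}

The exact minimum for $k\ge4$ remains open. We also do not know whether Theorem~\ref{thm:growth} holds for $n>1$, or without its two extra hypotheses. Theorems~\ref{thm:upper} and \ref{thm:affine} are existence results, and we have not studied the numerical stability of Algorithm~1. The ARMA(1,1) and LTI(2) problems of \cite{HKP} have a whole line of infinite eigenvalues, so Algorithm~1 does not apply to them directly.

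\begin{thebibliography}{99}\small
\bibitem{ALS} F.~F. Alsubaie, \emph{$H_2$ optimal model reduction for linear dynamic systems and the solution of multiparameter matrix pencil problems}, PhD thesis, Imperial College London, 2019.
\bibitem{Bass} H.~Bass, K-theory and stable algebra, \emph{Publ. Math. IH\'ES} 22 (1964).
\bibitem{DD} C.~D'Andrea and A.~Dickenstein, Explicit formulas for the multivariate resultant, \emph{J. Pure Appl. Algebra} 164 (2001).
\bibitem{EG} D.~Edidin and W.~Graham, Equivariant intersection theory, \emph{Invent. Math.} 131 (1998); Riemann--Roch for equivariant Chow groups, \emph{Duke Math. J.} 102 (2000).
\bibitem{ES} D.~Eisenbud and F.-O. Schreyer, with an appendix by J.~Weyman, Resultants and Chow forms via exterior syzygies, \emph{J. Amer. Math. Soc.} 16 (2003).
\bibitem{ES2} D.~Eisenbud and F.-O. Schreyer, Betti numbers of graded modules and cohomology of vector bundles, \emph{J. Amer. Math. Soc.} 22 (2009).
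\bibitem{GT} E.~Graf and A.~Townsend, A hidden variable resultant method for the polynomial multiparameter eigenvalue problem, arXiv:2503.22887.
\bibitem{HH} R.~Hartshorne and A.~Hirschowitz, Cohomology of a general instanton bundle, \emph{Ann. Sci. \'Ecole Norm. Sup.} 15 (1982).
\bibitem{HKP} M.~E. Hochstenbach, T.~Ko\v sir, and B.~Plestenjak, Numerical methods for rectangular multiparameter eigenvalue problems, with applications to finding optimal ARMA and LTI models, arXiv:2212.01867.
\bibitem{Jou} J.-P. Jouanolou, Formes d'inertie et r\'esultant: un formulaire, \emph{Adv. Math.} 126 (1997).
\bibitem{KS} M.~Kummer and E.~Shamovich, Real fibered morphisms and Ulrich sheaves, arXiv:1507.06760.
\bibitem{Lin} H.~Lindel, On the Bass--Quillen conjecture concerning projective modules over polynomial rings, \emph{Invent. Math.} 65 (1981).
\bibitem{Mon} H.~L. Montgomery, \emph{Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis}, AMS, 1994.
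\bibitem{PV} B.~Plestenjak and C.~Vermeersch, Homotopy for rectangular multiparameter eigenvalue problems, arXiv:2610.15040.
\bibitem{Puk} A.~V. Pukhlikov, Birationally rigid Fano complete intersections, \emph{J. Reine Angew. Math.} 541 (2001).
\bibitem{VDM} C.~Vermeersch and B.~De Moor, Solving multivariate polynomial systems and rectangular multiparameter eigenvalue problems with MacaulayLab, arXiv:2605.20884.
\bibitem{WZ} J.~Weyman and A.~Zelevinsky, Determinantal formulas for multigraded resultants, \emph{J. Algebraic Geom.} 3 (1994).
\end{thebibliography}
\end{document}
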